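# Size Constrained Distance Clustering in Fixed Dimension: Balanced Separation and Nearly Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of partitioning $n$ points of $\mathbb R^d$ into clusters of prescribed sizes at minimum cost in the norm $L_p$. The dimension is fixed and the number of clusters is arbitrary. With $\beta=\max\{1/2,\,1-1/d\}$, we prove:

(*i*) For $d\ge2$, optimal solutions admit balanced separators with a description of sublinear length;

(*ii*) Time $2^{O(n^\beta\log^{2+1/d}n)}$, up to a factor polynomial in the input length, suffices to solve the problem exactly for $p=1$, exactly for $p=2$ when the sizes are balanced or the coordinates are polynomially bounded, and within a factor $1+n^{-c}$ for every rational $p\ge1$ and constant $c$;

(*iii*) For no $d\ge1$ and no $p$ can the exponent $\beta$ be lowered, unless 3-SAT with $m$ clauses is solvable in time $2^{O(m^{1-\varepsilon})}$ for some $\varepsilon>0$.

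**Keywords:** clustering, size constraints, geometric separators, subexponential algorithms

**Mathematics Subject Classification:** 68Q25, 68T10

## 1. Introduction

Distance clustering divides a set of points into groups whose members lie close to a common centroid. Often the cardinalities of the groups are known in advance. Bertoni, Goldwurm, Lin and Saccà [6] studied this *size constrained* problem in the norms $L_p$. They proved that, for $p>1$, the two clusters of an optimal bipartition are separated by a hypersurface. From this they derived a polynomial algorithm for two clusters on the line, for integer $p$. They also proved that the problem with arbitrarily many clusters is NP-hard already on the line.

Later work gave polynomial algorithms for two clusters in fixed dimension [15] and NP-hardness in the plane when the sizes range over a fixed set [11]. In the Euclidean case, $k$ clusters can be handled in time $n^{O(dk)}$ by enumerating power diagrams [1, 14]. To our knowledge, no subexponential algorithm was known for unrestricted $k$ and $d\ge2$.

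The closest results concern clustering *without* constraints. Tan [18] solved Euclidean $k$-means in fixed dimension in time $2^{o(n)}$. Bai, Bjerde, Fomin, More and Xu [2] reached $2^{O(n^{1-1/d}\log^{2+2/d}n)}$ and gave a nearly matching reduction from 3-SAT. Both algorithms rest on the option of merging two clusters and opening a new one elsewhere, which size constraints forbid. The constraints do affect the complexity: on the line the unconstrained problem is polynomial.

In this paper we determine the exponent of the constrained problem in every fixed dimension. We show that exchanges which preserve all sizes already force a packing property, and we deduce separation results for any number of clusters (Theorems 5 and 7). For $d\ge2$ they give the following algorithms (Theorems 10 and 11). Here $L$ is the bit length of a coordinate, $s$ is the largest size, and polynomial factors are omitted.

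| Norm | Solution | Time |
|---|---|---|
| $p=1$ | exact | $2^{O(n^{1-1/d}\log^{2+1/d}n)}$ |
| $p=2$ | exact | $2^{O(n^{1-1/d}L^{1/d}\log^2n)}$ |
| $p=2$ | exact | $2^{O(k^{1-1/d}s^{1/d}\log n)}$ |
| rational $p\ge1$ | within $1+n^{-c}$ | $2^{O(n^{1-1/d}\log^{2+1/d}n)}$ |

For *balanced* sizes, meaning $s=O(n/k)$, the third bound is $2^{O(n^{1-1/d}\log n)}$.

On the line, dynamic programming takes time $2^{O(\sqrt n)}$. We sharpen the NP-hardness theorem of [6] to a reduction that matches this bound with no logarithmic loss: a formula with $m$ clauses is encoded by $O(m^2)$ points (Theorem 13). For $d\ge3$, $O(m^{d/(d-1)})$ points suffice in every norm (Theorem 14). For $p=2$ and $d\ge3$, the resulting exponent can also be deduced from [2].

We state hardness as an implication for 3-SAT, because a refutation of the Exponential Time Hypothesis has recently been announced (see the account in [3]). The announced exponent is $N^{1-o(1)}$ for $N$ variables, so it does not give the running time in (*iii*).

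Section 2 fixes the notation and Section 3 proves the separation results. Sections 4 and 5 give the algorithms, and Sections 6 and 7 the reductions.

## 2. Definitions and preliminaries

Fix an integer $d\ge1$ and a rational $p\ge1$, and write $\|\cdot\|$ for the $p$-norm. Hidden constants may depend on $d$, $p$ and the accuracy exponent $c$. The *cost* of a finite set $A\subset\mathbb R^d$ is
$$W(A)=\min_{\mu\in\mathbb R^d}\sum_{x\in A}\|x-\mu\|^p,$$
and a minimizer $C_A$ is its *centroid*. For $p=1$ we choose each coordinate of $C_A$ to be a median that occurs in $A$. In all cases $C_A$ lies in the bounding box of $A$. By one-dimensional convex minimization, $W(A)$ can be approximated in time polynomial in the input length and the number of required digits.

**Definition 1. (SCC-$d$ [6])**
Given a set $X\subset\mathbb Z^d$ of $n\ge2$ points and positive integers $m_1,\dots,m_k$ with sum $n$, find a partition $\{A_1,\dots,A_k\}$ of $X$ with $|A_i|=m_i$ that minimizes $\sum_iW(A_i)$.

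Coordinates have at most $L$ bits, so $\log n=O(L)$. The notation $O^*$ hides factors polynomial in $n$ and $L$. We use two standard facts. First, there are $2^{O(\sqrt n)}$ multisets of positive integers with sum at most $n$ [12]. Second, by convexity,
$$W(A)\ge2^{1-p}\|x-y\|^p\qquad(x,y\in A),\tag{1}$$
with equality if $A=\{x,y\}$.

The next lemma allows us to work with real and repeated points.

**Lemma 1.** Fix an integer $a>0$ and let $U=n^{a+2}$. A multiset of $n$ points of $\mathbb R^d$ with coordinates bounded by $n^{O(1)}$ can be replaced by $n$ distinct integer points with $L=O(\log n)$, so that the old cost $W$ and the new cost $W'$ of every partition satisfy
$$|W'^{1/p}/U-W^{1/p}|=O(n^{-a}).$$
It suffices to know the coordinates within $1/U$.

**Proof:**
Multiply by $U$, round, and make the points distinct by shifts of at most $n$ along the first axis. Each scaled point moves by $O(n)$. By Minkowski's inequality, the $p$-th root of the cost changes by $O(n^2)$. □

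## 3. Separation results

In this section $d\ge2$ and an optimal solution is fixed. For $x\in X$, let $A(x)$ be its cluster, $C(x)$ the centroid of $A(x)$, and $r(x)=\|x-C(x)\|$.

Our tool is the following *exchange*. Choose a cluster $A$, a subset $A'\subseteq A$, a set $Z\subseteq X\setminus A$ and a bijection between $A'$ and $Z$. Swap each point of $A'$ with its partner. Give the modified cluster $A$ a new center $\mu$, and keep all other centers. Sizes are preserved, so the total cost measured from these centers cannot decrease.

**Lemma 2.** For $R>0$ and $s\ge1$, every ball of radius $R$ contains $O(s)$ points $x$ with $R\le r(x)\le2R$ and $|A(x)|\le s$.

**Proof:**
Set $H=p2^p$, $K=4d^2(2+4^p)$ and $\varepsilon=1/(2H(K+1))$. The points in question and their centroids lie in a ball of radius $3R$. Hence they can be divided into $O(1)$ groups, in each of which $\|x-x'\|\le\varepsilon R$ and $\|C(x)-C(x')\|\le\varepsilon R$.

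Suppose that a group has at least $2s$ points. Take $x_0$ in it, put $A=A(x_0)$ and $a=|A|$, and translate so that $C_A=0$. The group has at least $a$ points outside $A$, and we choose $Z$ among them. Let $S=\sum_{y\in A}\|y\|^{p-1}$, with $S=a$ if $p=1$. Each point of $A'$ receives a center of norm at most $\varepsilon R$. So the cost of these points grows by at most
$$\sum_{y\in A}\big((\|y\|+\varepsilon R)^p-\|y\|^p\big)\le H\varepsilon R\,(S+aR^{p-1}).\tag{2}$$

*Case 1: $S\le KaR^{p-1}$.* Take $A'=A$ and $\mu=x_0$. Each point of $Z$ paid at least $R^p$ and now pays at most $(\varepsilon R)^p$. By (2), the total change is at most $aR^p(\frac12+\varepsilon^p-1)<0$, a contradiction.

*Case 2: $S>KaR^{p-1}$.* Then $p>1$. Since $\|y\|^{p-1}\le d\sum_i|y_i|^{p-1}$, some coordinate $i$ satisfies $\sum_{y\in A}|y_i|^{p-1}\ge S/d^2$. As $C_A=0$, we have $\sum_{y\in A}\operatorname{sgn}(y_i)|y_i|^{p-1}=0$, and therefore
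$$\sum_{y\in A,\ y_i>0}y_i^{p-1}\ge\frac S{2d^2}.$$
Take $A'=\{y\in A:y_i\le0\}$ and $\mu=Re_i$, where $e_i$ is the $i$-th unit vector. For $u>0$ we have
$$|u-R|^p\le u^p-Ru^{p-1}+2R^p.$$
Indeed, the left side is at most $(u-R)u^{p-1}$ if $u\ge R$, and at most $R^p$ otherwise. Apply this to the points that stay in $A$. Each point of $Z$ is within $4R$ of $\mu$. Using (2), the total change is at most
$$-\frac{RS}{2d^2}+(2+4^p)aR^p+2H\varepsilon RS.$$
Both positive terms are smaller than $RS/(4d^2)$, again a contradiction. □

For $p=1$ and $p=2$, all the larger scales can be treated at once.

**Lemma 3.** Let $p\in\{1,2\}$, let $s\ge1$ and let $B$ be a ball of radius $R$. There are $O(s)$ points $x$ with $r(x)\ge R$ and $|A(x)|\le s$ such that $x\in B$ or $C(x)\in B$.

**Proof:**
For each such $x$, choose an endpoint in $B$ of the segment $[x,C(x)]$ and call it the near end. Divide the points into $O(1)$ groups so that, in each group:

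- the near ends are all data points or all centroids;
- the near ends are within $R/4$ of each other;
- the unit vectors from near end to far end are within $1/4$ of each other.

Suppose that a group has at least $2s$ points. Let $x_0$ minimize $r$ in it, and put $r_0=r(x_0)$ and $A=A(x_0)$. Let $Z$ consist of $|A|$ points of the group outside $A$. For $z\in Z$, the far ends of $z$ and $x_0$ are within $R/4+(r(z)-r_0)+r_0/4$. Adding the distance between the near ends gives
$$\|z-x_0\|+\|C(z)-C_A\|\le r(z)-r_0/4.$$
Hence $\|z-x_0\|^p+\|C(z)-C_A\|^p<r(z)^p$.

Perform the exchange with $A'=A$, $\mu=x_0$ and a uniformly random bijection. For $p\in\{1,2\}$ and any $v$, the average of $\|y-v\|^p$ over $y\in A$ is at most $W(A)/|A|+\|v-C_A\|^p$. So the expected new cost of $A\cup Z$ is at most
$$W(A)+\sum_{z\in Z}\big(\|z-x_0\|^p+\|C(z)-C_A\|^p\big)<W(A)+\sum_{z\in Z}r(z)^p.$$
The right side is the old cost, a contradiction. □

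We obtain separators by enlarging a smallest cube at random, a device from [17, 13]. A packing property plays a similar role for the travelling salesman problem in [4]. All cubes are closed and axis-parallel, and $\alpha=1/(3^d+1)$.

**Lemma 4.** Let $P$ be a set of $N>1/\alpha$ points. After a translation and a scaling, each cube $Q_\lambda=[-\lambda,\lambda]^d$ with $1\le\lambda\le2$ contains between $\alpha N$ and $(1-\alpha)N$ points of $P$. If $P\subset\mathbb Z^d$, the scaling factor is at most $2$.

**Proof:**
Let $Q_1$ be a smallest cube containing at least $\alpha N$ points. It contains two distinct points, so its original side is positive, and at least $1$ for integer points. The cube $Q_2$ is covered by $3^d$ cubes smaller than $Q_1$. Hence it contains at most $3^d\alpha N=(1-\alpha)N$ points. □

In these coordinates, for $R\le1$, a covering of $Q_4$ by balls of radius $R$ and Lemma 2 give
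$$\big|\{x\in X\cap Q_4:\ R\le r(x)\le2R,\ |A(x)|\le s\}\big|=O(sR^{-d}).\tag{3}$$

We say that a cube $Q$ *cuts* $x$ if it contains exactly one of $x$ and $C(x)$. Let $\chi_Q(A)$ be the number of points of $A$ that $Q$ cuts. An algorithm can deal with $A$ either by listing these points or by guessing a $t$-bit center. The next theorem charges each cluster for the cheaper option. Separators weighted by description length also appear in [5, 2].

**Theorem 5. (Balanced Separation)**
Assume $p\in\{1,2\}$ or $L=O(\log n)$. Let $Y\subseteq X$ have $N>1/\alpha$ points, let $\mathcal A$ be a family of optimal clusters contained in $Y$, and let $t\ge1$. Then there is a cube $Q$ with $\alpha N\le|Y\cap Q|\le(1-\alpha)N$ and
$$\sum_{A\in\mathcal A}\min\{t,\chi_Q(A)\}=O\big(N^{1-1/d}\,t^{1/d}\log n\big).$$

**Proof:**
Apply Lemma 4 to $Y$ and take $Q=Q_\lambda$ with $\lambda$ uniform in $[1,2]$. The sum never exceeds $N$, so we may assume $t\le N$. Put $R_0=(t/N)^{1/d}$. We show that the expected sum is $O(NR_0\log n)$. Since $\min\{t,\cdot\}$ is subadditive, we may treat ranges of $r(x)$ separately.

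*Points with $r(x)<R_0$.* Each is cut with probability at most $2R_0$. They contribute $O(NR_0)$.

*Points with $R\le r(x)<2R$, where $R=2^jR_0\le1$ and $j\ge0$.* Only those in $Q_4$ can be cut. Let $b(A)$ be their number in $A$. If one of them is cut, then $|\,\|C_A\|_\infty-\lambda|\le2R$, an event of probability at most $4R$. Put $s=\sqrt{tNR^d}\ge1$. At most $N/s$ clusters of $\mathcal A$ have more than $s$ points, so (3) gives
$$\sum_{A\in\mathcal A}\min\{t,b(A)\}\le O(sR^{-d})+tN/s=O\big(\sqrt{tN}\,R^{-d/2}\big).$$
The expected contribution is thus $O(\sqrt{tN}R^{1-d/2})$. This is $O(NR_0)$, because $d\ge2$ and $R\ge R_0$. There are $O(\log n)$ values of $j$.

*Points with $r(x)\ge1$.* Put $s=\sqrt{tN}$. We claim that $O(s\log n)$ of these points are cut and belong to clusters of size at most $s$. For $p\in\{1,2\}$, this follows from Lemma 3 by covering $Q_2$ with unit balls. If $L=O(\log n)$, then $r(x)\le n^{O(1)}$, so there are $O(\log n)$ ranges $[R,2R)$ with $R=2^j\ge1$. The cut points of one range lie in $Q_{4R}$, and Lemma 2 bounds their number by $O(s)$. This proves the claim.

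The larger clusters contribute at most $tN/s=s$. Finally, $s\le NR_0$. □

In the Euclidean case we can also separate whole clusters without guessing centroids. We need a strict form of the known relation between constrained clusterings and power diagrams [1]. For two clusters it is the Euclidean case of [6, Theorem 4].

**Lemma 6.** Let $p=2$. There are affine functions $f_A$, one for each cluster, such that $f_A(x)<f_B(x)$ whenever $x\in A$ and $B\ne A$. Moreover, the centroids are distinct.

**Proof:**
For each $x\in A$ and $B\ne A$, draw an arc from $A$ to $B$ of length $\|x-C_B\|^2-\|x-C_A\|^2$. Moving the points along a simple cycle preserves sizes. It also changes the mean of each cluster involved, so recentering strictly lowers the cost. By optimality, every simple cycle has positive length.

This remains true after a small $\eta>0$ is subtracted from each arc. Shortest path potentials $w_A$ then satisfy $w_B\le w_A+\|x-C_B\|^2-\|x-C_A\|^2-\eta$ for $x\in A$. Take $f_A(x)=\|x-C_A\|^2-\|x\|^2-w_A$. If $C_A=C_B$, the difference $f_A-f_B$ would be a constant of both signs. □

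**Theorem 7. (Euclidean Separation)**
Let $p=2$. Let $Y$ be the union of $\kappa>\max\{s,1/\alpha\}$ optimal clusters of size at most $s$, and put $g=\kappa^{1-1/d}s^{1/d}$. Some union $Y_1$ of between $\alpha\kappa$ and $(1-\alpha)\kappa$ of these clusters differs in $O(g)$ points from a set
$$(Y\cap Q^-)\ \cup\ \Big\{x\in Y\cap Q^+:\ \min_{f\in F_1}f(x)<\min_{f\in F_2}f(x)\Big\}.\tag{4}$$
Here $Q^-,Q^+$ are cubes, $F_1,F_2$ are families of $O(g)$ affine functions, and $\min\emptyset=+\infty$.

**Proof:**
Apply Lemma 4 to the $\kappa$ centroids and choose $\lambda$ uniformly in $[1,2]$. Let $Y_1$ be the union of the clusters with centroid in $Q_\lambda$. Put $R_0=(s/\kappa)^{1/d}<1$ and $Q^\pm=Q_{\lambda\pm R_0}$. For each cluster $A\subseteq Y$ with $|\,\|C_A\|_\infty-\lambda|\le2R_0$, put $f_A$ in $F_1$ if $A\subseteq Y_1$, and in $F_2$ otherwise. The expected number of functions is at most $4\kappa R_0=4g$.

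A point with $r(x)\le R_0$ is classified correctly by (4). Indeed, if it lies in $Q^+\setminus Q^-$, the function of its cluster is present and Lemma 6 applies. Otherwise $Q_\lambda$ does not cut it.

A point with $r(x)>R_0$ can be misclassified only if it lies in $Q^+\setminus Q^-$ or is cut. In both cases $|\,\|x\|_\infty-\lambda|\le r(x)$, and $x$ or $C(x)$ lies in $Q_3$. By (3), the range $R\le r(x)<2R$ with $R=2^jR_0\le1$ contributes $O(sR^{1-d})$ errors in expectation. The sum over $j\ge0$ is $O(sR_0^{1-d})=O(g)$. By Lemma 3, the points with $r(x)\ge1$ contribute $O(s)=O(g)$.

Hence, for some $\lambda$, the number of functions plus the number of errors is $O(g)$. □

## 4. One-dimensional case

The following consequence of the String Property of [6] gives the bound that Section 6 will match.

**Proposition 8.** In time $O^*(2^{O(\sqrt n)})$, SCC-1 can be solved exactly for $p\in\{1,2\}$, and within a factor $1+n^{-c}$ for every $p$.

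**Proof:**
For $x\le y$ and $\mu\le\mu'$, convexity gives $|x-\mu|^p+|y-\mu'|^p\le|x-\mu'|^p+|y-\mu|^p$. So some optimal solution consists of blocks of consecutive points, also for $p=1$.

For each submultiset of the sizes, with sum $j$, compute the best partition of the first $j$ points into blocks of these sizes by trying each size for the last block. There are $2^{O(\sqrt n)}$ submultisets. Block costs are rational for $p\in\{1,2\}$. For other $p$, approximations with $O(\log n)$ digits after the point suffice, since a nonzero optimum is at least $2^{1-p}$ by (1). □

## 5. Complexity of constrained clustering in dimension $d\ge2$

We guess centers along a separator, as is done for planar discrete clustering in [7]. We also record how many points each guessed center takes from either side.

**Proposition 9.** Assume $p\in\{1,2\}$ or $L=O(\log n)$. Let $t\ge\log n$ and let $\Gamma\subset\mathbb R^d$ be a known set of at most $2^t$ points. With $2^{O(n^{1-1/d}t^{1/d}\log^2n)}$ operations and cost evaluations, one can find a feasible partition of cost at most
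$$\sum_{x\in X}\|x-\gamma_{A(x)}\|^p,$$
for any choice of points $\gamma_A\in\Gamma$ for the clusters of an optimal solution.

**Proof:**
Let $h(N)=K_0N^{1-1/d}t^{1/d}\log n$ be the bound of Theorem 5, with $K_0\ge1$.

A *subproblem* consists of a set $Y\subseteq X$, a multiset $\mathcal M$ of sizes, and a list of *open* clusters. Each open cluster has a center in $\Gamma$ and a nonnegative integer quota. Sizes and quotas add up to $N=|Y|$. A solution partitions $Y$ into *closed* clusters with the sizes in $\mathcal M$, each paying $W$, and fragments with the given quotas, each paying its cost from its center. Initially $Y=X$ and no cluster is open.

*Algorithm.* If $h(N)>\alpha N/2$, try all the at most $n^N$ assignments. Otherwise try all ways to:

1. remove at most $h(N)/t$ sizes from $\mathcal M$, and open for each a cluster with that quota and a center in $\Gamma$;
2. choose a cube $Q$ and a set $E\subseteq Y$ with $|E|\le h(N)$, such that $Y_1=(Y\cap Q)\triangle E$ and $Y_2=Y\setminus Y_1$ both have at most $(1-\alpha/2)N$ points;
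3. divide the remaining sizes, and each quota, between $Y_1$ and $Y_2$ so as to obtain two subproblems.

Solve the two subproblems recursively, unite the fragments of each open cluster, and keep the best combination. The result is feasible, and replacing guessed centers by centroids cannot increase its cost.

*Correctness.* Call a subproblem *consistent* if its clusters correspond to distinct optimal clusters covering $Y$, where each closed $A$ lies in $Y$ and has size $|A|$, and each open $A$ has center $\gamma_A$ and quota $|A\cap Y|$. We show by induction that the value returned for it is at most $\sum_{x\in Y}\|x-\gamma_{A(x)}\|^p$. This is clear when all assignments are tried.

Otherwise $N>1/\alpha$, and we apply Theorem 5 to the closed clusters. Open those with $\chi_Q(A)\ge t$; there are at most $h(N)/t$. Let $E$ consist of the cut points of the other closed clusters, so that $|E|\le h(N)\le\alpha N/2$. Then the size condition of step 2 holds. Each cluster that is still closed lies in $Y_1$ if its centroid is in $Q$, and in $Y_2$ otherwise. So one choice in step 3 gives two consistent subproblems, and the induction is complete.

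*Running time.* Along a branch of the recursion, $N$ decreases geometrically. The depth is therefore $O(\log n)$, and the values $h(N)$ add up to $O(h(n))$. In particular, $O(h(n)/t)$ clusters are open at any time.

There are $O(n^{2d})$ sets $Y\cap Q$. Steps 1 and 2 and the division of $\mathcal M$ offer $2^{O(h(N)\log n)}$ choices. The quotas offer $(n+1)^{O(h(n)/t)}=2^{O(h(n))}$ choices per level. A leaf has $N=O(h(n))$ points. Altogether the work is $2^{O(h(n)\log n)}$. □

**Theorem 10.** Let $d\ge2$. Then SCC-$d$ can be solved:

1. exactly for $p=1$, in time $O^*\big(2^{O(n^{1-1/d}\log^{2+1/d}n)}\big)$;
2. exactly for $p=2$, in time $O^*\big(2^{O(n^{1-1/d}L^{1/d}\log^2n)}\big)$;
3. within a factor $1+n^{-c}$ for every $p$ and every constant $c>0$, in the time of item 1.

**Proof:**
For $p=1$, let $\Gamma$ be the product of the $d$ sets of input coordinates, so that $t=O(\log n)$. For $p=2$, let $\Gamma$ consist of the points $v/j$ in the bounding box of $X$, with $v\in\mathbb Z^d$ and $1\le j\le n$, so that $t=O(L)$. In both cases $\Gamma$ contains all centroids and costs can be compared exactly. Proposition 9 gives items 1 and 2.

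For item 3, suppose first that $L=O(\log n)$. Let $\Gamma$ be a grid in the bounding box, so fine that moving all centroids to the grid adds at most $1/2$ to the cost. An inverse polynomial mesh suffices, so $t=O(\log n)$. Evaluate each of the at most $n$ cost terms of a solution within $1/(4n)$. Proposition 9 then yields a solution with additive error at most $1$.

Now let $L$ be arbitrary, and assume that not all sizes equal $1$. Let $D$ be the largest $L_\infty$ distance within a cluster of an optimal solution. There are at most $n^2$ candidates for $D$, and we try them all. For the correct one, the optimal cost $W^*$ satisfies
$$D/2\le(W^*)^{1/p}\le ndD.$$
In each coordinate, shorten to $8ndD$ every longer gap between consecutive values. A cluster that spans no shortened gap is only translated, and this applies to all the optimal clusters. If some cluster spans a shortened gap, then by (1) the partition costs at least $4^pW^*$. So the optimum is unchanged, and every partition of new cost below $4^pW^*$ has the same cost as before.

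After translating and dividing by $D$, the coordinates are $O(n^2)$ and the $p$-th root of the optimum is at least $1/2$. Apply Lemma 1 with $a\ge c+1$, and then the algorithm for $L=O(\log n)$. The relative error is $O(n^{-c-1})$. Compare the outputs for the different $D$ to the same accuracy. This proves item 3 for large $n$, and bounded $n$ is handled by exhaustive search. □

Theorem 7 gives an exact Euclidean algorithm whose exponent does not involve $L$.

**Theorem 11.** Let $d\ge2$, $p=2$ and $s=\max_im_i$. Then SCC-$d$ can be solved exactly in time $O^*\big(n^{O(k^{1-1/d}s^{1/d})}\big)$. If $s=O(n/k)$, this is $O^*\big(2^{O(n^{1-1/d}\log n)}\big)$.

**Proof:**
A list of $u\le n$ affine functions is a point of $\mathbb R^{(d+1)u}$. The comparisons between these functions on $X$ are determined by a face of the arrangement of the at most $nu^2$ hyperplanes $f_i(x)=f_j(x)$, as in [14]. There are $n^{O(u)}$ faces. They can be listed in time $O^*(n^{O(u)})$ by inserting the hyperplanes one by one and testing sign vectors by linear programming.

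Consider a set $Y$ with $\kappa$ prescribed sizes, and put $g=\kappa^{1-1/d}s^{1/d}$. If $\kappa\le\max\{s,1/\alpha\}$, then $\kappa=O(g)$. We list all partitions in which each point chooses the strictly smallest of $\kappa$ affine functions. By Lemma 6, the best one with the required sizes is optimal.

Otherwise we list the $n^{O(g)}$ sets $Y_1$ of the form given by Theorem 7. For each, we try all divisions of the sizes between $Y_1$ and $Y\setminus Y_1$ that have the correct sums and at most $(1-\alpha)\kappa$ sizes on each side. There are at most $(n+1)^s\le(n+1)^g$ divisions. We recurse on both sides and keep the best result, which is optimal by Theorem 7.

The values of $g$ decrease geometrically along the recursion, which gives the first bound. If $s=O(n/k)$, then $k^{1-1/d}s^{1/d}=O(k^{1-2/d}n^{1/d})=O(n^{1-1/d})$. □

Trying all $2^{O(\sqrt n)}$ multisets of sizes does not change the bounds of Theorem 10. They therefore hold under any polynomially checkable condition on that multiset, such as capacities, lower bounds, or the relaxed constraints of [11].

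## 6. Hardness of constrained clustering in dimension 1

**Definition 2. (Bounded Exact Cover)**
Given $N$ elements, with $3\mid N$, and $q$ triples of elements such that each element lies in one, two or three triples, decide whether some of the triples partition the elements.

Note that $N\le3q$. We recall a standard linear-size version of the reduction in [10].

**Lemma 12.** 3-SAT with $m$ clauses reduces in polynomial time to Bounded Exact Cover with $q=O(m)$.

**Proof:**
For a variable with $g$ occurrences, create elements $a_j,u_j$ and triples $\{a_j,a_{j+1},u_j\}$, with $j$ taken modulo $2g$. Give each occurrence its own $u_j$, with $j$ odd if the occurrence is positive and even otherwise. For each clause, create elements $b,b'$ and a triple $\{b,b',u_j\}$ for each of its occurrences. Take three copies of this system, and for each $u_j$ add the triple of its three copies.

In an exact cover, the $a_j$ of a variable are covered by all its even triples (true) or all its odd triples (false). Each clause then needs the free $u_j$ of a true literal. Conversely, use a satisfying assignment in the same way in all three copies, and cover the remaining $u_j$ with the added triples. □

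We say that an instance of SCC-$d$ *encodes* a formula if it is computed from the formula in polynomial time, has $L=O(\log n)$ and balanced sizes, and satisfiability can be decided in polynomial time from any $(1+n^{-c})$-approximate solution. Here $c$ is a constant depending only on $d$ and $p$.

As in [6], the next reduction uses distant groups of points. Each of our groups has just two cheap splittings, which allows all sizes to be linear in $m$.

**Theorem 13.** For every $p$, a 3-CNF formula with $m$ clauses is encoded by an instance of SCC-1 with $n=O(m^2)$ and $k=O(m)$.

**Proof:**
Take the instance given by Lemma 12 and name its elements $N+1,\dots,2N$.

*Labels.* For a triple $T=\{i,j,l\}$, set $(\sigma_0,\dots,\sigma_5)=(i,j,l,-i,-j,-l)$. The partial sums
$$0,\quad i,\quad i+j,\quad i+j+l,\quad j+l,\quad l$$
are distinct and lie in $[0,18q]$. Add to them a common offset in $\{0,\dots,36q\}$, obtaining labels $\tau_{T,0},\dots,\tau_{T,5}$. Each earlier triple forbids at most $36$ offsets, so a greedy choice makes all $6q$ labels distinct. They lie in $[0,54q]$ and satisfy $\tau_{T,g+1}=\tau_{T,g}+\sigma_g$, with $g$ taken modulo $6$.

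*Points.* Put $M=100q$ and $B=(\lceil2^{p+2}\rceil+1)M$, and define
$$f(a,u)=\min_\mu\big(a|\mu|^p+u|1-\mu|^p\big).$$
This function is concave in $u$ and $f(a,0)=0$. For integers $a,u\ge1$ we have $2^{1-p}\le f(a,u)\le a$.

For each pair $(T,g)$, let $a=M+\sigma_g$ and $b=B+\tau_{T,g}-M$. Then
$$2^{p+1}\max\{a,M\}\le b<B.\tag{5}$$
Create an *island* with three sites: $a$ points at $-f(a,b)^{-1/p}$, $b$ points at $0$, and $M$ points at $f(M,b)^{-1/p}$. Its length is at most $4$. Place the $6q$ islands along the line with gaps of $6q+2$.

*Sizes.* Prescribe each size $B+\tau_{T,g}$ once, the sizes $M+i$ and $M-i$ once for each element $i$, and the size $M$ exactly $6q-2N$ times. These $12q$ sizes are all $\Theta(q)$. They add up to the number of points, which is $O(q^2)$.

*Splitting an island.* Cutting between the first two sites gives cost $1$ and sizes
$$\text{on:}\quad\{M+\sigma_g,\ B+\tau_{T,g}\}.$$
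Cutting between the last two sites gives cost $1$ and sizes
$$\text{off:}\quad\{B+\tau_{T,g+1},\ M\}.$$
We claim that every other cut into two nonempty consecutive blocks costs at least $1+1/B$.

A cut inside the middle site costs
$$\frac{f(a,u)}{f(a,b)}+\frac{f(M,b-u)}{f(M,b)},\qquad1\le u\le b-1.$$
By concavity, the minimum is at $u=1$ or $u=b-1$. At $u=1$, the first term is at least $2^{1-p}/a\ge4/b$ by (5), and the second is at least $1-1/b$ by concavity. The case $u=b-1$ is symmetric.

Now consider a cut inside the left site. Let $\delta=f(a,b)^{-1/p}$, so that $(\delta/2)^p\ge2^{-p}/a\ge2/b$. Let $\mu$ be the centroid of the right block. If $\mu\ge-\delta/2$, a point of that block at the left site pays at least $2/b$, and the other two sites together pay at least $1$. Otherwise the middle site alone pays at least $2$. The right site is symmetric, and the claim follows.

For given sizes, some optimal split is a cut, as in Proposition 8. Thus every split of an island into two clusters costs at least $1$, and at least $1+1/B$ unless its sizes are the on pair or the off pair.

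*Correctness.* Consider a feasible partition of cost less than $6q+1/B$. By (1), no cluster meets two islands. An island has at least $B+94q$ points, more than any prescribed size. As there are $12q$ clusters, each island contains exactly two, and so it is on or off.

The size $B+\tau_{T,g}$ is used exactly once, either by island $(T,g)$ being on or by island $(T,g-1)$ being off. Hence the six islands of $T$ are all on or all off. The size $M+i$ is also used exactly once, so exactly one triple containing $i$ is on. These triples form an exact cover.

Conversely, given an exact cover, turn on precisely the islands of its triples. This uses each size $B+\tau_{T,g}$ and each size $M\pm i$ once, and all other clusters have size $M$. The cost is $6q$.

So the optimum is either $6q$ or at least $6q+1/B$. Lemma 1, with a sufficiently large constant, preserves an inverse polynomial relative gap and produces distinct integer points with $L=O(\log n)$. □

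## 7. Hardness of constrained clustering in dimension $d\ge3$

We use the following theorem of de Berg, Bodlaender, Kisfaludi-Bak, Marx and van der Zanden [5], whose proof is a polynomial construction. For fixed $d\ge3$, every graph with $e$ edges and no isolated vertices is a minor of the $d$-dimensional grid of side $O(e^{1/(d-1)})$. If the graph has maximum degree $3$, the grid then contains a subdivision of it [8]. Paths of paired points transmit binary choices, as in [9, 16, 11].

**Theorem 14.** For $d\ge3$ and every $p$, a 3-CNF formula with $m$ clauses is encoded by an instance of SCC-$d$ with $n=O(m^{d/(d-1)})$ and sizes bounded by a constant.

**Proof:**
*Construction.* Embed a subdivision of the incidence graph of the instance of Lemma 12 in the grid, and scale it by $10$. The lattice points of the drawing induce a subdivision of the same graph in which every path has even length.

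If two paths leave a triple vertex in opposite directions, choose local coordinates in which the three directions are $e_1,-e_1,e_2$. Replace the point $-e_1$ by $e_3$, $e_3-e_1$ and $e_3-2e_1$. The subdivision remains induced and the lengths remain even. Now every triple vertex has its three neighbours on three different axes.

Put $M$ *heavy* points at each triple vertex, where $M$ is a constant fixed below. Put one *light* point at every other lattice point of the drawing. Prescribe $N/3$ clusters of size $M$ and $q-N/3$ of size $M+3$, and let all other sizes be $2$. Each of the $3q$ paths has an odd number of interior points, so the number of points left for the pairs is even.

*Standard clusters.* Let $j(A)$ be the number of light points of $A$, and put $\Phi(A)=W(A)-2^{-p}j(A)$. The sum of $\Phi$ over a partition differs from its cost by a quantity independent of the partition. Call the following clusters *standard*:

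- two adjacent light points, or two coincident heavy points, with $\Phi=0$;
- the $M$ points of a triple vertex, with $\Phi=0$;
- these $M$ points and their three neighbours, with $\Phi=w-3\cdot2^{-p}$, where $w\le3$ is the same for all triples.

We claim that a nonstandard cluster exceeds the standard value for its size by at least $\gamma=\min\{0.4,2^{-p}\}$. For pairs this follows from (1), since distinct nonadjacent lattice points satisfy $\|x-y\|^p\ge2$.

Let $|A|\in\{M,M+3\}$. We may assume $\Phi(A)<4$. At most $5^d$ lattice points are within $L_\infty$ distance $2$ of $C_A$, so
$$2(j(A)-5^d)\le W(A)<4+j(A).$$
Hence $W(A)<W_0:=2\cdot5^d+8$. Choose $0<\eta<1/2$ with $(1-\eta)^p\ge0.9$ and $(2^{1/p}-\eta)^p\ge1.9$, and fix $M>W_0\eta^{-p}+2$. Then at least two points of $A$ are within $\eta$ of $C_A$. They must coincide, so they lie at a triple vertex $v$.

Each point of $A$ away from $v$ contributes at least $0.9-2^{-p}\ge0.4$ to $\Phi(A)$, and at least $1.9-2^{-p}$ if it is not adjacent to $v$. This proves the claim for size $M$. A nonstandard cluster of size $M+3$ has at least three points away from $v$, and one of its points away from $v$ is not adjacent to $v$. So $\Phi(A)\ge3.7-3\cdot2^{-p}$, and the claim holds.

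*Correctness.* If all clusters are standard, the $q$ large clusters contain all heavy points, and the pairs match adjacent light points. Follow a path from a triple vertex. If the cluster there has size $M$, the matching is forced to pair the last interior point with the element. If it has size $M+3$, the remaining interior points are matched among themselves. Each element is matched exactly once, so the triples with clusters of size $M$ form an exact cover. Conversely, the same rules turn an exact cover into a partition into standard clusters.

Thus the optimum equals an explicit value of order $O(n)$ if an exact cover exists, and exceeds it by at least $\gamma$ otherwise. Lemma 1 completes the proof. □

**Corollary 15.** Let $d\ge1$ and $\beta=\max\{1/2,1-1/d\}$. For every $p$ there is a constant $c$ with the following property. If SCC-$d$ can be solved within a factor $1+n^{-c}$ in time $O^*(2^{O(n^{\beta-\varepsilon})})$, with $0<\varepsilon<\beta$, then 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\varepsilon/\beta})}$. Likewise, time $O^*(2^{o(n^\beta)})$ yields time $2^{o(m)}$. This holds even for balanced sizes and $L=O(\log n)$.

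**Proof:**
Use Theorem 13 for $d\le2$, placing the line in the plane if $d=2$, and Theorem 14 for $d\ge3$. In each case $n=O(m^{1/\beta})$. □

## 8. Conclusions

Exchanges that preserve cardinalities suffice to give optimal clusterings small balanced separators. The resulting exponent is $\max\{1/2,1-1/d\}$ for every norm $L_p$ considered, and lowering it would give a corresponding improvement for 3-SAT. In particular, with prescribed sizes the line and the plane have the same exponent.

Two limitations remain. For $p\notin\{1,2\}$ our algorithms are approximate, since exact solutions require comparing sums of algebraic numbers, a difficulty already discussed in [6]. For $p=2$, our exact algorithms are not shown to reach the exponent $1-1/d$ when the sizes are very unequal and the coordinates also have $n^{\Omega(1)}$ bits. Whether the factor $L^{1/d}$ can be removed from Theorem 10 is open.
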